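\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Up to idle variables, a Polyak-Łojasiewicz function can be smoothed with the same constant if and only if it is topologically quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizers of a $C^2$ function satisfying a Polyak-Łojasiewicz (PŁ) inequality form a manifold, whereas those of a $C^{1,1}$ one need not. We determine when approximation can bridge this gap. Let $f$ be a PŁ function on $\R^n$, either $C^1$ or locally Lipschitz with the inequality taken in Clarke's sense, and let $K$ be its set of minimizers. For $n\geq 6$ and $\dim K\neq 3$, we prove that $f$ is a locally uniform limit of $C^2$ PŁ functions with a common constant if and only if $K\times\R^2$ is a locally flat topological submanifold of $\R^{n+2}$. Equivalently, $f$ is a convex quadratic after adding three idle variables and changing coordinates by a homeomorphism. The approximations can then be chosen $C^\infty$ and with the PŁ constant of $f$. If five idle variables are first added to $f$, no restriction on $n$ or $K$ is needed.
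\end{abstract}

\section{Introduction}

A $C^1$ function $f$ on $\R^n$, bounded from below, is called PŁ with constant $C>0$ when
\begin{equation}\label{PL}
|\nabla f|^2\geq C\,(f-\inf f).
\end{equation}
We also allow $f$ to be locally Lipschitz, in which case \eqref{PL} is required of every element of the Clarke subdifferential. Since the work of Polyak \cite{Pol63}, this inequality has been the usual substitute for strong convexity in proofs of linear convergence \cite{KNS16}.

Its geometric meaning depends sharply on regularity. If $f$ is $C^2$, the set $K=\mathrm{argmin}(f)$ is a $C^1$ manifold without boundary \cite{RB}. Ben Nejma \cite{BN25} and Criscitiello, Rebjock and Boumal \cite{CRB25} showed that it is then a point as soon as it is bounded. For $C^\infty$ functions, Boumal, Criscitiello and Rebjock \cite{BCR26} obtained a global normal form, which Sontag extended to weaker gradient inequalities \cite{Son26}. In particular, a $C^\infty$ PŁ function on $\R^n$, regarded as a function of $n+1$ variables, is a convex quadratic in suitable smooth coordinates \cite[Corollary 1.9]{BCR26}. All of this fails in class $C^{1,1}$, where $K$ can be a segment or a pair of crossing lines.

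These results leave open whether it is the second derivative that matters, or some property of the landscape that the second derivative happens to enforce. Approximation separates the two, since a locally uniform limit retains no differentiability. We therefore ask: \emph{which PŁ functions are locally uniform limits of smooth PŁ functions whose constants do not degenerate?}

\section{Main result}

Manifolds have no boundary unless one is mentioned, smooth means $C^\infty$, and $\dim$ is the covering dimension. A closed set $Y\subset\R^d$ is a \emph{locally flat submanifold} if each of its points has a neighborhood $O$ such that $(O,O\cap Y)$ is homeomorphic to a pair $(\R^d,\R^{d-k})$. Adding $l$ \emph{idle variables} to $f$ means forming the function $f^{(l)}(x,z)=f(x)$ on $\R^n\times\R^l$. We call $f$ \emph{topologically quadratic} if
$$f(\Theta(y))=\min f+y_1^2+\dots+y_k^2$$
for some $k$ and some homeomorphism $\Theta$ of $\R^n$.

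\begin{theorem}\label{main}
Let $f:\R^n\to\R$ be a locally Lipschitz PŁ function with constant $C$, and let $K=\mathrm{argmin}(f)$. Assume that $n\geq6$ and $\dim K\neq3$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $f$ is a locally uniform limit of $C^2$ PŁ functions with a common constant $C'>0$.
\item $f$ is a locally uniform limit of $C^\infty$ PŁ functions with constant $C$.
\item $K\times\R^2$ is a locally flat submanifold of $\R^{n+2}$.
\item $K\times\R^l$ is a locally flat submanifold of $\R^{n+l}$ for some $l\geq0$.
\item $f^{(3)}$ is topologically quadratic.
\end{enumerate}
\end{theorem}

\begin{remark}
The implication (i)$\Rightarrow$(v) shows that the quadratic normal form of \cite{BCR26} survives, topologically and with three idle variables, in the limit. The converse shows that this normal form is the only obstruction to smoothing. In the range of the theorem, smoothability thus depends only on the local topology of the pair $(\R^n,K)$. For instance, it holds whenever $K$ is the image of a linear subspace under a homeomorphism of $\R^n$, however irregular.
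\end{remark}

\begin{remark}
One cannot replace (iii) by the condition that $K$ be a manifold. Section~\ref{examples} gives a $C^{1,1}$ PŁ function that can be smoothed although $K$ is not a manifold, and another that cannot although $K$ is homeomorphic to a Euclidean space.
\end{remark}

\begin{remark}
Our proof of (i)$\Rightarrow$(iii) works for all $n\geq3$ and all $K$. For $n\geq 6$ and $\dim K=3$, our proof of (iv)$\Rightarrow$(ii) works if $K$ is a manifold, or more generally has a resolution in the sense of Section~\ref{outline}. We do not settle the remaining cases without idle variables. We also make no claim about convergence of the gradients or about uniform bounds on their Lipschitz constants.
\end{remark}

Idle variables remove both dimensional restrictions.

\begin{theorem}\label{stable}
Let $n\geq1$, let $f$ be any locally Lipschitz PŁ function on $\R^n$ with constant $C$, and let $K=\mathrm{argmin}(f)$. The following are equivalent.
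\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item For some $l\geq 0$, $f^{(l)}$ is a locally uniform limit of $C^2$ PŁ functions with a common constant.
\item $f^{(5)}$ is a locally uniform limit of $C^\infty$ PŁ functions with constant $C$.
\item For some $l\geq0$, $K\times\R^l$ is a locally flat submanifold of $\R^{n+l}$.
\item For some $l\geq0$, $f^{(l)}$ is topologically quadratic.
\end{enumerate}
\end{theorem}

\begin{proof}
The properties in (a), (c) and (d) persist when $l$ increases. Theorem~\ref{main} applies to $f^{(l)}$ for every $l\geq5$, and its condition (iv) is then equivalent to (c).
\end{proof}

The closest earlier construction is \cite[Theorem 1.5]{BCR26}. It produces some smooth PŁ function with a prescribed smooth set of minimizers, but does not approximate a given function. On the nonsmooth side, Cibotaru and Galaz-García \cite{CG} showed that zero sets of Kurdyka-Łojasiewicz functions have mapping cylinder neighborhoods. The topological half of our proof follows the strategy of Grove, Petersen and Wu \cite{GPW90} for limits of manifolds, and rests on Quinn's controlled topology. These tools bound the \emph{diameters} of curves, whereas a PŁ inequality requires bounds on their \emph{lengths}. The main new ingredient, Lemma~\ref{short}, passes from the former to the latter with no loss in the constant.

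\section{Outline of proof of Theorem \ref{main}}\label{outline}

Constant functions satisfy all five conditions, so let $f$ be nonconstant. After adding a constant and rescaling, $\inf f=0$ and $C=4$. We put $g=\sqrt f$, so that \eqref{PL} reads $|\nabla g|\geq1$ on $\R^n\setminus K$.

Fix $\theta\in(1,2]$. By Proposition~\ref{descent} below, $\R^n\setminus K$ is foliated by \emph{descent lines} $t\mapsto\Phi(x,t)$. They are $\theta$-Lipschitz, satisfy $g(\Phi(x,t))=t$, and end at a point $r(x)=\Phi(x,0)$ of $K$. The map $r$ is a retraction of $\R^n$ onto $K$, so $K$ is a contractible Euclidean neighborhood retract (ENR). We write
$$m=\dim K,\qquad k=n-m,\qquad N=\{g\leq1\},$$
and $D^k$ for the closed unit ball of $\R^k$. A \emph{resolution} of an ENR is a proper surjection onto it from a manifold, each fiber of which is contractible in each of its neighborhoods.

Three lemmas carry the proof. The first is the rigidity statement.

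\begin{lemma}\label{rigid}
If $n\geq3$ and \textup{(i)} holds, then \textup{(iii)} holds.
\end{lemma}

The second identifies a sublevel set with a trivial disc bundle.

\begin{lemma}\label{bundle}
Assume $n\geq6$ and \textup{(iv)}, and let $c:M\to K$ be a resolution. For every $\delta>0$ there is a homeomorphism $h:M\times D^k\to N$ with $|r(h(a,y))-c(a)|\leq\delta$ for all $(a,y)$.
\end{lemma}

The third does not involve $f$. It turns rays that are merely close to short curves into a PŁ function. Throughout, $A$ denotes a constant that depends only on $n$ and may change from line to line.

\begin{lemma}\label{short}
Let $m,k\geq1$ and $n=m+k\geq5$. Let $M$ be a contractible smooth $m$-manifold and $E:M\times\R^k\to\R^n$ a diffeomorphism. Put $\Lambda=M\times\Sp^{k-1}$ and $e(\sigma,t)=E(a,t\omega)$ for $\sigma=(a,\omega)\in\Lambda$. Let $\vartheta>1$ and $0<\delta<1$, and assume that for each $\sigma$ there is a smooth curve $\gamma_\sigma$ with
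$$|\gamma_\sigma'(t)|<\vartheta,\qquad |e(\sigma,t)-\gamma_\sigma(t)|\leq\delta\qquad(t\geq0).$$
Then, for every compact $\Lambda_0\subset\Lambda$ and $R>1$, there are a diffeomorphism $\Psi$ of $\R^n$ and a function $U:\R^n\to[0,\infty)$ with minimum $0$ such that $U^2$ is smooth, $|\nabla U|\geq1/\vartheta$ on $\{U>0\}$, and
$$|\Psi-\id|\leq A\delta\ \text{ on }\R^n,\qquad |U(\Psi(e(\sigma,t)))-t|\leq A\delta\ \text{ on }\Lambda_0\times[0,R].$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The implications (ii)$\Rightarrow$(i) and (v)$\Rightarrow$(iv) are clear, (i)$\Rightarrow$(iii) is Lemma~\ref{rigid}, and (iii)$\Rightarrow$(v) is Theorem~\ref{normal}. It remains to deduce (ii) from (iv). Note that $k\geq1$, since otherwise $K\times\R^l$ would be open and closed in $\R^{n+l}$.

It suffices to approximate $g$, uniformly on a given ball, by functions $U$ with minimum $0$ such that $U^2$ is smooth and $|\nabla U|\geq\theta^{-2}$ on $\{U>0\}$. Indeed, $\theta^4U^2$ is then PŁ with constant $4$, and $\theta$ can be taken arbitrarily close to $1$. Let $\delta>0$ be small.

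\smallskip\noindent\emph{The case $m\geq1$.}
By Fact~\ref{res} there is a resolution $c:M\to K$. The manifold $M$ is contractible, and we give it a smooth structure (Fact~\ref{euc}). Take $h$ from Lemma~\ref{bundle}. The map $r_\delta(x)=\Phi(x,\delta g(x))$, extended by the identity on $K$, is a homeomorphism of $\R^n$. Define a homeomorphism $H:M\times\R^k\to\R^n$ by
$$H(a,t\omega)=\begin{cases}r_\delta\big(h(a,t\omega/\delta)\big)&\text{if }0\leq t\leq\delta,\\ \Phi\big(h(a,\omega),t\big)&\text{if }t\geq\delta.\end{cases}$$
Then $|g(H(a,t\omega))-t|\leq\delta$. Moreover $H(a,t\omega)$ stays within $6\delta$ of the $\theta$-Lipschitz curve $\Phi(h(a,\omega),t)$, because for $t\leq\delta$ both points are within $3\delta$ of $c(a)$.

By Fact~\ref{euc} there is a diffeomorphism $E$ with $|E-H|\leq\delta$. After mollifying the Lipschitz curves, we may apply Lemma~\ref{short} with $\vartheta=\theta^2$ and with $8\delta$ in place of $\delta$. Choose $\Lambda_0$ and $R$ so that $e(\Lambda_0\times[0,R])$ contains the $1$-neighborhood of the given ball. Every $x$ in the ball is then of the form $\Psi(E(a,t\omega))$ with $(a,\omega)\in\Lambda_0$ and $t\leq R$. The point $x'=H(a,t\omega)$ satisfies $|x-x'|\leq A\delta$ and $|U(x)-g(x')|\leq A\delta$. We conclude by uniform continuity of $g$ on bounded sets.

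\smallskip\noindent\emph{The case $m=0$.}
Since $K$ is connected, we may assume $K=\{0\}$. Let $X$ be the vector field of Proposition~\ref{descent}. Mollification and a partition of unity give a smooth $\tilde g$ on $\R^n\setminus\{0\}$ with $|\tilde g-g|<\min(\delta,g/2)$ and $d\tilde g(X)>1/\theta$. As $g(x)\geq|x|/2$, this is a proper submersion onto $(0,\infty)$. Hence $\widetilde N=\{0\}\cup\{\tilde g\leq\delta\}$ is a compact contractible smooth manifold whose boundary is homotopy equivalent to $\R^n\setminus\{0\}$. It is therefore diffeomorphic to $D^n$ (Fact~\ref{euc}).

By uniqueness of collars, we may choose the diffeomorphism so that $\tilde g$ equals $\delta$ times the radius near $\partial\widetilde N$. Let $u$ be $\delta$ times the radius on $\widetilde N$, and $\tilde g$ elsewhere. Then $u^2$ is smooth, $|u-g|\leq2\delta$, and $|\nabla u|\geq\kappa$ on $\widetilde N\cap\{u>0\}$ for some $\kappa\in(0,1)$. Take a radial $1$-Lipschitz diffeomorphism $\Psi$ that equals $\kappa\,\id$ on $\overline B(0,4\delta)\supset\widetilde N$ and moves points by at most $5\delta$. The function $U=u\circ\Psi^{-1}$ has the required properties.
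\end{proof}

\section{Proof of the lemmas}

\subsection{Descent lines and some facts from topology}

The next proposition is Łojasiewicz's length argument, applied to a pseudo-gradient field. Compare \cite{CG}.

\begin{prop}\label{descent}
Let $\Omega=\{g>0\}$. There is a smooth vector field $X$ on $\Omega$ with $|X|\leq1$ and $\langle\xi,X(x)\rangle>1/\theta$ for all $\xi\in\partial g(x)$. The orbit of $x\in\Omega$ contains exactly one point $\Phi(x,t)$ at each level $g=t>0$. The map $\Phi$ is $\theta$-Lipschitz in $t$ and extends continuously to $t=0$. The set $\Sigma=\{g=1\}$ is a topological manifold, and $\Phi:\Sigma\times(0,\infty)\to\Omega$ is a homeomorphism. Finally, $r=\Phi(\cdot,0)$ extends by the identity to a retraction $\R^n\to K$ with
\begin{equation}\label{move}
|r(x)-x|\leq\theta g(x).
\end{equation}
\end{prop}

\begin{proof}
The compact convex set $\partial g(x)$ misses the open unit ball, so some unit vector has scalar product at least $1$ with all its elements. Upper semicontinuity of $\partial g$ and a partition of unity give $X$. Along an orbit, $g$ increases at rate at least $1/\theta$ while the speed is at most $1$, which gives the Lipschitz bound. All positive levels are reached, since otherwise the orbit would converge in finite time to a point of $\Omega$ and could be continued.

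Continuity for $t>0$ follows from strict monotonicity, and continuity at $t=0$ from the Lipschitz bound. The flow identifies $\Sigma$ locally with small discs transverse to $X$. The Lipschitz bound also gives \eqref{move}, and hence the continuity of $r$ on $K$.
\end{proof}

We now state the results from the literature that we use.

\begin{fact}[Resolutions]\label{res}
Let $K$ be a connected ENR of dimension $m$ such that $K\times\R^l$ has a resolution for some $l\geq0$. Then $K\times\R^2$ is a manifold. If $m\leq2$ then $K$ is a manifold, and if $m\geq4$ then $K$ has a resolution \textup{\cite{Qui79,Qui82,Qui87,Dav86}}. A resolution of an ENR preserves dimension and is a homotopy equivalence \textup{\cite{Lac77}}. A resolution of a manifold of dimension at least $5$ can be approximated, within any open cover, by a homeomorphism \textup{\cite{Sie72}}.
\end{fact}

\begin{fact}[Limits of manifolds \cite{GPW90}]\label{gpw}
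Let $S_j$ be closed topological $d$-manifolds with metrics, $d\geq5$, converging in the Gromov-Hausdorff sense to a finite-dimensional compact space $S$. Assume that for every $\varepsilon>0$ there is $\eta>0$ such that, in every $S_j$, each ball of radius $\eta$ contracts in the concentric ball of radius $\varepsilon$. Then $S$ is a $d$-dimensional ENR and has a resolution.
\end{fact}

\begin{fact}[Local flatness; see {\cite[Chapters 5--7]{DV09}} and \cite{Qui79}]\label{flat}
Let $Y$ be a closed subset of $\R^d$, $d\geq5$, which is a manifold of codimension $k\geq1$. Suppose that every neighborhood $O$ of a point of $Y$ contains a neighborhood $O'$ of that point with the following property. If $k\neq2$, loops in $O'\setminus Y$ contract in $O\setminus Y$. If $k=2$, the map $\pi_i(O'\setminus Y)\to\pi_i(O\setminus Y)$ has abelian image for $i=1$ and vanishes for $i\geq2$. Then $Y$ is locally flat.
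\end{fact}

\begin{fact}[Contractible manifolds]\label{euc}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item A contractible manifold $M$ has a smooth structure \textup{\cite{KS77,Qui82}}. For any such structure, $M\times\R^l$ is diffeomorphic to a Euclidean space if $l\geq1$ and $\dim M+l\geq5$ \textup{\cite{Sta62}}.
\item For $d\geq5$, homeomorphisms of $\R^d$ are uniform limits of diffeomorphisms \textup{\cite{Con63,KS77}}.
\item A compact contractible smooth manifold of dimension $d\geq6$ with simply connected boundary is diffeomorphic to $D^d$ \textup{\cite{Sma62}}.
\item Let $Y\subset\R^d$, $d\geq5$, be a locally flat submanifold of codimension $k\geq 1$, homeomorphic to a Euclidean space. There is an open embedding $T:Y\times\R^k\to\R^d$ with $T(y,0)=y$ \textup{(\cite{Bro62} for $k=1$, \cite{KS75} for $k=2$, \cite{Sta63} for $k\geq3$)}.
\end{enumerate}
\end{fact}

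For an open cover $\alpha$, a set is \emph{$\alpha$-small} if it lies in a member of $\alpha$. Two maps are \emph{$\alpha$-close} if their values at each point form an $\alpha$-small set.

\begin{fact}[Thin $h$-cobordisms]\label{thin}
Let $P\to\mathcal X$ be a resolution of an ENR, let $F$ be $\Sp^{k-1}$ or $D^k$, and assume $\dim P+k-1\geq5$. Let $q$ be the composite $W_0=P\times F\to P\to\mathcal X$. For each open cover $\alpha$ of $\mathcal X$ there is an open cover $\beta$ with the following property.

Let $(W;W_0,W_1)$ be a cobordism of topological manifolds, with a lateral boundary if $F=D^k$. Let $\pi:W\to\mathcal X$ be proper and $\beta$-close to $q$ on $W_0$. Suppose that $W$ has strong deformation retractions onto $W_0$ and onto $W_1$ that preserve the lateral boundary and whose tracks have $\beta$-small images under $\pi$. Then there is a homeomorphism of cobordisms $W_0\times[0,1]\to W$, equal to the identity on $W_0$, whose arcs have $\alpha$-small images under $\pi$.
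\end{fact}

This is Quinn's theorem \cite[Theorem 2.7]{Qui79}, applied first to the lateral boundary and then relative to it. The local fundamental groups are trivial or infinite cyclic, so the Whitehead groups in its hypothesis vanish.

\subsection{Proof of Lemma \ref{rigid}}

Let $f_j\to f$ be as in (i). After a common rescaling, all these functions are PŁ with constant $4$. We use Proposition~\ref{descent} with $\theta=2$, and write $g_j,K_j,\Phi_j,r_j$ for the objects attached to $f_j-\inf f_j$.

Let $x_0\in K$ and $d_j=f_j(x_0)-\inf f_j$. Within distance $1$ of $x_0$, the descent line of $f_j$ lowers $g_j$ by $\min(\sqrt{d_j},1/2)$, and thus lowers $f_j$ by at least $\min(d_j,1/4)$. Since $x_0$ minimizes $f$, uniform convergence on $\overline B(x_0,1)$ forces $d_j\to0$. So $g_j\to g$ locally uniformly.

Each $K_j$ is a contractible $C^1$ submanifold, closed in $\R^n$ \cite{RB,BN25}. Along a subsequence they all have the same dimension $m'<n$.

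\begin{prop}
$K\times\R^2$ is a manifold, and $m'=m$.
\end{prop}

\begin{proof}
In the round sphere $\R^{n+5}\cup\{\infty\}$, consider the compact sets
$$S_j=(K_j\times\R^5)\cup\{\infty\},\qquad S=(K\times\R^5)\cup\{\infty\}.$$
By Fact~\ref{euc}, $S_j$ is homeomorphic to the sphere of dimension $d=m'+5$. By \eqref{move}, applied to $r$ and to $r_j$, we have $S_j\to S$ in Hausdorff distance.

We claim that every neighborhood $O$ of a point $x\in S$ contains a neighborhood $O'$ of $x$ such that $S_j\cap O'$ contracts in $S_j\cap O$ for all large $j$. For $x\neq\infty$, take a small ball $O'$ and compose its linear contraction with $r_j\times\id$. This works by \eqref{move}, since $g_j$ is small on $O'$.

For $x=\infty$, put $Q_R=\overline B(0,R)\times[-R,R]^5$ and $O_j(R)=S_j\setminus Q_R$, with $R$ large. The open set $O_j(R)$ is simply connected. Indeed, a point or a loop in it can be moved off $\infty$ and off $K_j\times\{0\}$ by general position, and then pushed radially in $\R^5$ into $K_j\times(\R^5\setminus[-R,R]^5)\simeq\Sp^4$.

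Let $R'=R+1+2\max_{\overline B(0,R)}g$. For large $j$, the inclusion $S_j\cap Q_R\to S_j\cap Q_{R'}$ factors through the convex set $Q_R$ by means of $r_j\times\id$. By Alexander duality in $S_j$, the inclusion $O_j(R')\to O_j(R)$ vanishes on reduced homology.

We now use the standard ``eventual Hurewicz'' argument. Call a map of simply connected complexes trivial if it vanishes on reduced homology. There is $a_i$ such that any composite of $a_i$ trivial maps factors through an $i$-connected complex. We may take $a_1=0$. A composite of $2a_i+1$ of them factors through a trivial map between two $i$-connected complexes. That map vanishes on $\pi_{i+1}$ by the Hurewicz theorem, so it extends over cells killing $\pi_{i+1}$ of its domain. Thus $a_{i+1}=2a_i+1$ works. Iterating $R\mapsto R'$ a total of $a_d$ times gives $R''$ such that $O_j(R'')\to O_j(R)$ factors through a $d$-connected complex for all large $j$. Its domain has dimension $d$, so it is null-homotopic. This proves the claim.

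Given $\varepsilon$, the claim and the compactness of $S$ give an $\eta$ as in Fact~\ref{gpw} for all large $j$. Decreasing $\eta$ takes care of the finitely many other $S_j$. Hence $S$, and therefore its open subset $K\times\R^5$, has a resolution by a $d$-manifold. We conclude by Fact~\ref{res}.
\end{proof}

It remains to check the hypothesis of Fact~\ref{flat}. We add two idle variables to $f$ and to all $f_j$ without changing notation, so that $K$ is now a manifold of codimension $k$. Fix $x\in K$ and a small $\rho>0$. Below, $\rho_1\leq\rho_2$ are radii that do not depend on $j$ and tend to $0$ with $\rho$.

Let $b:P\to B(x,\rho)\setminus K$ be a map from a compact connected polyhedron. Choose $\varepsilon\in(0,\rho)$ with $g>2\varepsilon$ on its image. Then choose $j$ so large that $|g_j-g|<\varepsilon$ on $B(x,1)$. Since $K_j$ is a contractible $C^1$ submanifold, it has a trivial tubular neighborhood $T:K_j\times\R^k\to\R^{n+2}$ with fibers of diameter less than $\rho$.

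Slide $b$ down the descent lines of $f_j$ until it enters this neighborhood. The homotopy takes place in $B(x,\rho_1)\setminus K_j$ and ends at a map $T(b_1,b_2)$ with $b_2\neq0$. Next, contract $b_1$ by $r_j((1-s)b_1+sx)$ while keeping $b_2$ fixed. By \eqref{move}, this shows that $b$ is homotopic in $B(x,\rho_2)\setminus K_j$ to a map into a single punctured fiber $\R^k\setminus\{0\}$.

Consequently the following contract in $B(x,\rho_2)\setminus K_j$: the map $b$, if $P=\Sp^1$ and $k\neq2$, or if $P=\Sp^i$ with $i\geq2$ and $k=2$; and the commutator of the two loops, if $P=\Sp^1\vee\Sp^1$ and $k=2$. Compose the contraction with
$$y\longmapsto\Phi_j\big(y,\max(g_j(y),\varepsilon)\big).$$
This map fixes the image of $b$, moves points by at most $2\varepsilon$, and takes values in $\{g_j\geq\varepsilon\}$, which misses $K\cap B(x,1)$. We obtain a contraction in $B(x,\rho_2+2\rho)\setminus K$. Fact~\ref{flat} now gives Lemma~\ref{rigid}. \qed

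\subsection{Proof of Lemma \ref{bundle}}

We first work with the idle variables, and then remove them one at a time as in \cite{Qui79,GPW90}. We keep the notation $g,\Phi,r$ for the extensions to $\R^{n+l}$, in which descent lines leave the idle variables unchanged.

\begin{prop}\label{tube}
Let $n\geq6$, and suppose that $Y=K\times\R^l$ is locally flat and homeomorphic to a Euclidean space. For every open cover $\alpha$ of $Y$ there is a homeomorphism $h:Y\times D^k\to N\times\R^l$ such that $h(y,0)=y$ and $r\circ h$ is $\alpha$-close to the projection onto $Y$.
\end{prop}

\begin{proof}
Take $T$ from Fact~\ref{euc}(d). Shrink its fibers so that $T_0=T(Y\times D^k)$ is closed and each $r(T(\{y\}\times D^k))$ is small for a cover as fine as we wish. Choose positive continuous functions $\varepsilon,\varepsilon_1$ on $Y$ such that
$$N'=\{g\leq\varepsilon\circ r\}\subset T_0,\qquad T_1=\{T(y,w):|w|\leq\varepsilon_1(y)\}\subset\operatorname{int}N'.$$
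Then $W=N'\setminus\operatorname{int}T_1$ is a cobordism from $\partial T_1\cong Y\times\Sp^{k-1}$ to $\partial N'$, on which $r$ is proper.

To deform $W$ onto $\partial N'$, move up the descent lines and compose with the radial retraction $N'\setminus Y\to W$ given by $T$. To deform $W$ onto $\partial T_1$, move radially inward in $T_0$ and compose with the retraction of $\R^{n+l}$ onto $N'$ along descent lines. Moves along descent lines do not change $r$, and radial moves change it as little as we wish.

By Fact~\ref{thin}, $W$ is a product whose arcs have small images under $r$. Attaching this collar to $T_1$ identifies $N'$ with $Y\times D^k$. Finally, $x\mapsto\Phi(x,g(x)/\varepsilon(r(x)))$ defines a homeomorphism $N'\to N\times\R^l$ that fixes $Y$ and preserves $r$.
\end{proof}

For $i\geq0$ put $B_i=M\times D^k\times\R^i$ and $B_i'=N\times\R^i$. They have proper maps $q_i$ and $q_i'$ to $K\times\R^i$, induced by $c$ and $r$. Consider the statement
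\begin{quote}
$(*_i)$ For every open cover $\alpha$ of $K\times\R^i$, there is a homeomorphism $h:B_i\to B_i'$ such that $q_i'\circ h$ is $\alpha$-close to $q_i$.
\end{quote}
Lemma~\ref{bundle} follows from $(*_0)$. We may assume $l\geq5$ in (iv). By Fact~\ref{res}, the resolution $c\times\id:M\times\R^l\to Y$ can be approximated by homeomorphisms. In particular $Y$ is a Euclidean space, by Fact~\ref{euc}(a), and Proposition~\ref{tube} gives $(*_l)$.

Assume $(*_{i+1})$. It provides a homeomorphism $h:B_i\times\R\to B_i'\times\R$ that changes the last coordinate by less than $1$, and changes the image in $K\times\R^i$ by as little as we wish. Let
$$W=h\big(B_i\times[0,\infty)\big)\cap\big(B_i'\times(-\infty,2]\big).$$
This is a cobordism from $h(B_i\times\{0\})$ to $B_i'\times\{2\}$. The map $\pi:W\to K\times\R^i$ induced by $q_i'$ is proper.

To deform $W$ onto its upper end, move up the lines $\{b'\}\times\R$ and compose with the retraction $h(b,s)\mapsto h(b,\max(s,0))$. To deform it onto its lower end, move down the lines $h(\{b\}\times\R)$ and compose with $(b',s)\mapsto(b',\min(s,2))$. Both deformations preserve the lateral boundary and have tracks with small images under $\pi$. Since $(m+i)+k-1\geq n-1\geq5$, Fact~\ref{thin} applies. Following the product arcs from one end to the other gives $(*_i)$. \qed

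\subsection{Proof of Lemma \ref{short}}

The rays $e(\sigma,\cdot)$ may be very long, and we do not try to straighten them all. Instead we build a flow that first moves a very short distance within a level $\{t=\text{const}\}$, and then descends along one of \emph{finitely many} rays. The diffeomorphism $\Psi$ drags these few rays onto the short curves $\gamma_\sigma$, across thin two-dimensional strips. There are many strips, but by general position each trajectory crosses only a bounded number of them, and each crossing costs $O(\delta)$ in length.

\paragraph{Step 1: a vector field with short orbits.}
The manifold $M$ is noncompact and parallelizable, so it immerses in $\R^m$ \cite{Hir61}. Since $\R\times\Sp^{k-1}\cong\R^k\setminus\{0\}$, there is a local diffeomorphism $(x_1,\dots,x_{n-1}):\Lambda\to\R^{n-1}$. We give $\Lambda$ the induced flat metric. Let $\Lambda_2$ be a compact neighborhood of $\Lambda_0$, let $D>\vartheta$ bound $\|de\|$ on $\Lambda_2\times[0,R+1]$, and put $t_0=\delta/(4D)$. For large $\lambda$ define
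$$Z=\sum_{i=1}^{n-1}\frac{a_i}{\lambda}\sin(\lambda x_i)\,\partial_i,\qquad a_1=2,\quad a_2=\dots=a_{n-1}=1.$$

Near $\Lambda_0$, the hypersurfaces $\{\lambda x_i\in\pi\mathbb Z\}$ cut $\Lambda$ into closed cubes, each invariant under $Z$. Let $\Lambda_1$ be the union of those that meet $\Lambda_0$, and $\mathcal P$ the finite set of their vertices. Around $p\in\mathcal P$ use the coordinates $y_i=\tan\big(\lambda(x_i-x_i(p))/2\big)$, in which the flow of $Z$ is linear:
\begin{equation}\label{linear}
\dot y_i=\pm a_iy_i.
\end{equation}
Put $O_p(\eta)=\{\max_i|y_i|<\eta\}$ for $\eta\leq1$. We fix $\lambda$ so large that the disjoint cubes $O_p(1)$ and the set $\Lambda_1$ lie in the interior of $\Lambda_2$, and that $Dn\pi/\lambda\leq\delta$.

Along an orbit of $Z$ in $\Lambda_1$ every $x_i$ is monotone. The orbit therefore has length at most $n\pi/\lambda$. For each $\eta$, it meets at most $n$ of the cubes $O_p(\eta)$, each during a single time interval.

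Let $\chi(\sigma,t)=\chi_1(\sigma)\chi_2(t)$, where both factors are smooth with values in $[0,1]$. Here $\chi_1$ has compact support and equals $1$ on $\Lambda_2$, while $\chi_2$ vanishes for $t\leq t_0$ and equals $1$ for $t\geq2t_0$. For a smooth function $b\geq0$ on $\Lambda$, set
$$V_b=\chi Z-(1-\chi+\chi b)\,\partial_t\qquad\text{on }\Lambda\times\R.$$
The function
\begin{equation}\label{lyap}
t+\sum_i\cos(\lambda x_i)
\end{equation}
has negative derivative along $V_b$ wherever $V_b\neq0$. By a \emph{trajectory} we mean a segment of an orbit contained in $Q=\Lambda_1\times[0,R]$.

We first study $b=0$. The zeros of $V_0$ in $Q$ lie in $\mathcal P\times[0,R]$. Along $V_0$, the coordinate $t$ varies only when $t<2t_0$. So the image under $e$ of a trajectory of $V_0$ has length at most $\delta+2t_0D\leq2\delta$.

\paragraph{Step 2: the strips.}
On $O_p(1)$ put $s=y_1$ and $w=(y_2-y_1,y_3,\dots,y_{n-1})\in\R^{n-2}$, and let $\sigma_p(s,w)$ be the point with these coordinates. Let $I=[3t_0,R+1]$ and $J=[-\frac18,2]$. Fix a smooth $\kappa:\R\to[0,1]$ that equals $0$ for $s\leq\frac14$ and $1$ for $s\geq\frac12$. On a neighborhood of $I\times J$, define the \emph{strip}
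$$G_p(t,s)=(1-\kappa(s))\,e(\sigma_p(s,0),t)+\kappa(s)\,\gamma_p(t),$$
where the first term is read as $0$ for $s\geq\frac12$. By the choice of $\lambda$ and the hypothesis on $\gamma_p$, on $I\times J$ we have
\begin{equation}\label{strip}
|\partial_sG_p|<A\delta,\qquad|\partial_tG_p|<2D,\qquad|\partial_tG_p(t,1)|<\vartheta.
\end{equation}

\begin{prop}\label{generic}
The $G_p$ can be perturbed on $\{s>\frac18\}$, keeping \eqref{strip}, so that the following hold. They are disjoint embeddings, and meet the arcs $e(\mathcal P\times[0,R+1])$ only where $s=0$. The image under $e$ of a nonconstant trajectory of $V_0$ is nowhere tangent to the strips, and meets their union at most $n+2$ times.
\end{prop}

\begin{proof}
Note that $e$ maps nonconstant trajectories to embedded curves. Consider first the unperturbed parts $\{s\leq\frac18\}$. They are disjointly embedded and meet the arcs only at $s=0$. A trajectory meeting one of them has constant $t$ and follows \eqref{linear}. If it is nonconstant, then $s\neq0$ at the meeting point, so $\dot w_1=(\pm1\pm2)s\neq0$ there. Moreover $w_1$ is a nontrivial combination of two different exponentials, so it vanishes only once in $O_p(1)$. These parts thus account for at most $n$ meetings, none of them tangential.

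On the open set $\{s>\frac18\}$ we apply the jet and multijet transversality theorems. The perturbation is taken small in the Whitney topology, so that the $G_p$ remain smooth and \eqref{strip} persists. As $n\geq5$, a generic surface is injectively immersed and misses any given surface or curve. The $1$-jets of surfaces tangent to the image of a nonconstant trajectory form a family of codimension at least $n-2>2$, so they are avoided. Triples of points on one trajectory depend on $n+2$ parameters and triples of points of the strips on $6$. Since $n+2+6<3n$, no trajectory meets the perturbed parts three times.
\end{proof}

By the tubular neighborhood theorem, the strips extend to disjoint embeddings $\widehat G_p(t,s,w)$ of a neighborhood of $I\times J\times\{0\}$ in $\R^n$, such that
$$\widehat G_p(t,s,w)=e(\sigma_p(s,w),t)\qquad\text{for }s\leq\tfrac1{16}.$$
For small $\rho$, let $\mathcal T_\rho$ be the union of the images of $I\times J\times\{|w|\leq\rho\}$.

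\paragraph{Step 3: dragging the rays.}
We fix three smooth functions. The first is a diffeomorphism $\psi$ of $J$, equal to the identity near the endpoints, with $\psi(0)=1$. The second, $\zeta:I\to[0,1]$, vanishes near the endpoints, is monotone on $[3t_0,4t_0]$ and equals $1$ on $[4t_0,R]$. The third, $\beta:[0,\infty)\to[0,1]$, is nonincreasing, equals $1$ near $0$ and vanishes on $[\frac12,\infty)$. Let $\Psi$ be the identity outside $\mathcal T_\rho$, and inside set
$$\Psi\big(\widehat G_p(t,s,w)\big)=\widehat G_p\Big(t,\ s+\zeta(t)\,\beta(|w|/\rho)\,(\psi(s)-s),\ w\Big).$$
This is a diffeomorphism, and $|\Psi-\id|\leq A\delta$ for small $\rho$ by \eqref{strip}. By the chain rule, a curve $\gamma$ in $\mathcal T_\rho$ satisfies
\begin{equation}\label{speed}
|(\Psi\circ\gamma)'|\leq L\,|\gamma'|+A\delta\,\big|\big(\beta(|w|/\rho)\big)'\big|,
\end{equation}
where $L$ may be large but does not depend on $\rho$. Put $\tilde e=\Psi\circ e$.

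\begin{prop}\label{lengths}
If $\rho$ is small enough, the image under $\tilde e$ of every trajectory of $V_0$ has length at most $A\delta$. Moreover, for $p\in\mathcal P$ and $0\leq t'\leq t''\leq R$, the curve $\tilde e(\{p\}\times[t',t''])$ has length at most $\vartheta(t''-t')+A\delta$.
\end{prop}

\begin{proof}
First choose $\eta_0<\frac1{16}$ so small that $4LDn\eta_0/\lambda\leq\delta$, and that the sets $e(\overline{O_p(\eta_0)}\times[0,R])$ miss the parts $\{s\geq\frac1{16}\}$ of all strips. For small $\rho$, these sets then meet $\mathcal T_\rho$ only where $s<\frac1{16}$. There the coordinates $(t,s,w)$ of $\mathcal T_\rho$ agree with those of $O_p(1)\times I$.

Split a trajectory into at most $n$ \emph{inner} pieces, lying over the cubes $O_p(\eta_0)$, and at most $n+1$ \emph{outer} pieces. Outside $\mathcal T_\rho$ its image has length at most $2\delta$, by Step 1. So it suffices to bound the integral of \eqref{speed} by $A\delta$ on each piece.

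An inner piece whose image meets $\mathcal T_\rho$ has constant $t$ and follows \eqref{linear}. The first term of \eqref{speed} contributes at most $\delta$, by the choice of $\eta_0$. As a function of the time $\tau$, $|w|^2$ is a linear combination of the functions $\exp(i\tau)$, with $i$ an integer in $[-4,4]$. It thus has at most nine intervals of monotonicity, and $\beta(|w|/\rho)$ has variation at most $9$.

The outer pieces lie in a compact set on which $V_0\neq0$. By \eqref{lyap}, the trajectories contained in this set have bounded duration, so they form a compact family. Fix one of them. By Proposition~\ref{generic}, its image meets the strips at no more than $n+2$ times, and $\dot w\neq0$ at each of these. On small windows around these times, the second derivative of $|w|^2$ has a positive lower bound, for this trajectory and all nearby ones. Outside the windows, their images stay at a fixed positive distance from the strips. On each window, $\{|w|\leq\rho\}$ is then an interval of duration $O(\rho)$, and $\beta(|w|/\rho)$ has variation at most $2$. By compactness, the integral of \eqref{speed} is at most $O(\rho)+2(n+2)A\delta$, uniformly over all outer pieces. This proves the first assertion.

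For the second, $\tilde e(p,t)=e(p,t)$ for $t\leq3t_0$, and $\tilde e(p,t)=G_p(t,\zeta(t))$ for $t\in I$. By \eqref{strip}, the part $t\leq4t_0$ has length at most $8t_0D+A\delta=(2+A)\delta$, and the speed on $[4t_0,R]$ is less than $\vartheta$.
\end{proof}

\paragraph{Step 4: descending along the rays.}
Now fix $\rho$, and hence $\Psi$. Let $\eta$ be much smaller. Choose $b\geq0$ positive at every zero of $Z$, and vanishing on $\Lambda_1\setminus\bigcup_pO_p(\eta)$. Then $V_b$ has no zeros. A forward orbit starting at $t\geq0$ stays in a compact set as long as $t\geq0$. By \eqref{lyap} it reaches $\Lambda\times\{0\}$ in finite time, and it does so transversally. If it starts in $Q$, it remains in $Q$ until then.

A trajectory of $V_b$ projects into a single orbit of $Z$. It therefore consists of at most $n+1$ trajectories of $V_0$ and at most $n$ pieces lying over cubes $O_p(\eta)$. On each of the latter, $t$ is monotone, the projection to $\Lambda$ has length $O(\eta)$, and $|\partial_t\tilde e(\sigma,t)|\leq|\partial_t\tilde e(p,t)|+O(\eta)$. For small $\eta$, Proposition~\ref{lengths} thus gives
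\begin{equation}\label{total}
\operatorname{length}(\tilde e\circ\gamma)\leq\vartheta(t''-t')+A\delta
\end{equation}
for every trajectory $\gamma$ of $V_b$ from level $t''$ to level $t'$.

\paragraph{Step 5: the function.}
Choose a smooth function $\varrho\geq\vartheta^{-1}|d\tilde e(V_b)|$ on $\Lambda\times[0,\infty)$ that, near $\Lambda\times\{0\}$, equals a function $\varrho_0(a)$ of $a\in M$ alone. We take equality outside a layer around $\Lambda\times\{0\}$, so thin that the excess has integral at most $\delta$ along each trajectory. Let $\int_q$ denote the time integral along the orbit of $V_b$ from $q$ to $\Lambda\times\{0\}$, and put
$$\ell(q)=\int_q\varrho,\qquad\Delta=t-\ell,\qquad u(q)=\ell(q)+\frac1\nu\log\Big(1+\int_q\chi_2\exp(\nu\Delta)\Big),$$
with $\nu$ large. These functions are smooth. The logarithmic term is nonnegative, nonincreasing along orbits, and zero for $t\leq t_0$. Hence
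\begin{equation}\label{du}
du(V_b)\leq-\vartheta^{-1}|d\tilde e(V_b)|\ \text{ everywhere},\qquad u=\varrho_0(a)\,t\ \text{ near }\Lambda\times\{0\}.
\end{equation}

Let $q\in Q$. By \eqref{total}, $\Delta\leq\Delta(q)+A\delta$ along the orbit of $q$, including at its endpoint, where $\Delta=0$. The duration of this orbit is bounded on $Q$. So for large $\nu$ the logarithmic term is at most $\Delta(q)+A\delta$. It is also at least $\Delta(q)-\delta$. This is clear if $t(q)\leq2t_0$, because then $\Delta(q)\leq\delta$. Otherwise it holds for large $\nu$, because $\chi_2\geq\frac12$ and $\Delta\geq\Delta(q)-\delta/2$ during an initial time interval independent of $q$. Thus $|u-t|\leq A\delta$ on $Q$.

Define $U$ by $U\circ\tilde e=u$. It vanishes exactly on $\Psi(E(M\times\{0\}))$. Off this set it is smooth and $|\nabla U|\geq1/\vartheta$, by \eqref{du}. Near this set, $U^2(\Psi(E(a,y)))=\varrho_0(a)^2|y|^2$, so $U^2$ is smooth on $\R^n$. This proves Lemma~\ref{short}. \qed

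\section{The topological normal form}

\begin{theorem}\label{normal}
Let $n\geq6$ and $\dim K\neq3$. If $Y=K\times\R^2$ is a locally flat submanifold of $\R^{n+2}$, then $f^{(3)}$ is topologically quadratic.
\end{theorem}

The proof interleaves two systems of neighborhoods of $Y$, as in the uniqueness theorem of Kwun and Raymond \cite{KR63}. The third idle variable serves to match their levels exactly.

\begin{proof}
We have $Y\cong\R^{m+2}$. For $m\leq2$ this holds because $K$ is a contractible manifold, and for $m\geq4$ it follows from Facts~\ref{res} and~\ref{euc}. Extend the homeomorphism of Proposition~\ref{tube} along descent lines to a homeomorphism $T:Y\times\R^k\to\R^{n+2}$ with $T(y,0)=y$.

The set $\Omega=\R^{n+2}\setminus Y$ now carries two families of lines. The first consists of the descent lines, with height $g_1=g$ and endpoint map $r_1=r$. The second consists of the rays of $T$, with $g_2(T(y,w))=|w|$ and $r_2(T(y,w))=y$. For each $i$, a point $x$ tends to $y\in Y$ if and only if $g_i(x)\to0$ and $r_i(x)\to y$. It suffices to find a homeomorphism of $\R^{n+2}\times\R$ that carries $g_1$ to $g_2$.

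Choose successively positive continuous functions $\varepsilon_{i,j}$ on $Y$, for $j\geq0$, with $\varepsilon_{i,j+1}\leq\varepsilon_{i,j}/2$ and such that the sets $N_{i,j}=\{g_i\leq\varepsilon_{i,j}\circ r_i\}$ satisfy $N_{1,j}\supset N_{2,j}\supset N_{1,j+1}$. Define $u_i:\Omega\to\R$ along each line of the $i$th family as follows. It equals $-j$ where $g_i=\varepsilon_{i,j}\circ r_i$, it is affine in $g_i$ between these points, and it has slope $1$ outside $N_{i,0}$. Then $u_i$ is continuous and maps each line of its family homeomorphically onto $\R$. By the inclusions, $|u_1-u_2|\leq2$ on $N_{2,0}\setminus Y$.

Define homeomorphisms $\Theta_i:\Omega\times\R\to\Omega\times(0,\infty)$ by $\Theta_i(x,z)=(\tilde x,t)$. Here $t=g_i(x)$, and $\tilde x$ is the point of the $i$th line through $x$ at which
$$u_i(\tilde x)=z/t-1/t^2.$$
If $\Theta_1(x,z)=(\tilde x,t)=\Theta_2(x',z')$, then
$$g_2(x')=g_1(x)=t,\qquad r_1(\tilde x)=r_1(x),\qquad r_2(x')=r_2(\tilde x),\qquad z'-z=t\,(u_2-u_1)(\tilde x).$$
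Suppose that $(x,z)\to(y,z_0)\in Y\times\R$. Then $t\to0$, $u_1(\tilde x)\to-\infty$ and $r_1(\tilde x)\to y$, so $\tilde x\to y$. It follows that $x'\to y$ and $z'\to z_0$. The same argument applies with the indices exchanged. Hence $\Theta_2^{-1}\circ\Theta_1$ extends by the identity on $Y\times\R$ to the required homeomorphism.
\end{proof}

\section{Distance functions and cones}\label{examples}

For a nonempty closed convex set $F\subset\R^n$, the function $\mathrm{dist}^2(\cdot,F)$ is $C^{1,1}$ and PŁ, and it is $C^2$ only when $F$ is affine (see \cite{BN25}). This conclusion persists under approximation, as does the uniqueness theorem of \cite{BN25,CRB25}.

\begin{prop}
Let $n\geq1$, and let $f$ be a locally Lipschitz PŁ function satisfying \textup{(i)}. If $K$ is convex, it is an affine subspace. If $K$ is bounded, it is a point. Conversely, for $n\geq6$, every locally Lipschitz PŁ function with a unique minimizer satisfies \textup{(ii)}.
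\end{prop}

\begin{proof}
By Theorem~\ref{stable}, some $K\times\R^l$ is a manifold, of dimension $m+l$. A closed convex set that is a manifold has empty relative boundary, so it is affine. If $K$ is compact, then, being contractible, it gives $K\times\R^l$ the compactly supported cohomology of $\R^l$. This forces $m=0$. The converse is a case of Theorem~\ref{main}.
\end{proof}

We finish with the two examples announced after Theorem~\ref{main}. Let $\Gamma$ be a nonempty closed smooth submanifold of $\Sp^{n-1}$. Let $\varphi$ be a smooth function on the sphere that equals the squared spherical distance to $\Gamma$ near $\Gamma$ and is positive elsewhere. Put
$$f_\Gamma(x)=|x|^2\varphi(x/|x|),\qquad f_\Gamma(0)=0.$$
This function has a Lipschitz gradient, and $|\nabla f_\Gamma|^2=|x|^2(4\varphi^2+|\nabla\varphi|^2)$. Since $|\nabla\varphi|^2=4\varphi$ near $\Gamma$, it is PŁ. Its set of minimizers $K$ is the cone over $\Gamma$.

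\begin{prop}\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)},itemsep=0pt]
\item If $\Gamma\subset\Sp^3$ is a trefoil knot, then $K$ is homeomorphic to $\R^2$, but no $f_\Gamma^{(l)}$ satisfies \textup{(i)}.
\item If $\Gamma\subset\Sp^5\subset\Sp^6$ is the Poincaré homology $3$-sphere, then $K\subset\R^7$ is not a manifold, but $f_\Gamma$ satisfies \textup{(ii)}.
\end{enumerate}
\end{prop}

\begin{proof}
In every ball centered on $\{0\}\times\R^l$, the complement of $K\times\R^l$ is homotopy equivalent to $\Sp^{n-1}\setminus\Gamma$, and inclusions of concentric balls induce homotopy equivalences. In (1), its fundamental group is not abelian. So $K\times\R^l$ is never locally flat, and Theorem~\ref{stable} applies.

In (2), $K$ is not a manifold at the origin because $\pi_1(\Gamma)\neq1$. However, $K\times\R^2$ is a manifold by the double suspension theorem of Cannon and Edwards \cite{Dav86}. It is smooth away from $\{0\}\times\R^2$, and $\Sp^6\setminus\Gamma$ is simply connected since $\Gamma$ has codimension $3$. By Fact~\ref{flat}, $K\times\R^2$ is locally flat. Theorem~\ref{main} applies with $n=7$ and $\dim K=4$.
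\end{proof}

\end{document}
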